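# Majority joining for fitting latent tree models in spectral norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods recover a latent tree from an estimated similarity matrix when the error is small in spectral norm. The tolerated error depends on the shortest edge of the tree, and beyond it the guarantees say nothing. We ask whether, at any noise level, one can find a tree whose matrix is nearly as close to the input, in spectral norm, as that of the best tree. We give a deterministic polynomial time algorithm with approximation ratio $O(\log^4 m)$, where $m$ is the number of terminal nodes. It applies to the distance matrices of arbitrary trees and to the similarity matrices of trees with a molecular clock. For similarity matrices without a clock, the ratio also depends on the smallest similarity. Earlier algorithms fit trees in entrywise norms and give a ratio of roughly $\sqrt m$. The algorithm first solves a convex program that removes the cancellation between positive and negative errors. It then rounds a fractional hierarchy by a majority rule, which we analyze with Doob's maximal inequality.

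**Keywords:** latent tree models, numerical taxonomy, tree metrics, ultrametrics, spectral norm, Schur multipliers, approximation algorithms

## 1 Introduction

Many methods for learning a latent tree see the data only through a matrix of distances or similarities between the $m$ terminal nodes. This matrix is estimated, and the model is rarely exact, so in general no tree matches it. Guarantees therefore depend on how the mismatch is measured.

Jaffe, Amsel, Aizenbud, Nadler, Chang and Kluger [10] measure it in spectral norm. Their spectral neighbor joining (SNJ) algorithm uses the fact that each edge of the tree induces a rank one block in the similarity matrix $R$. They prove that SNJ returns the correct topology when $\|\hat R-R\|$ is below a threshold set by the longest and shortest edges. Later analyses of spectral reconstruction [3, 15] also concern exact recovery. One short edge makes the threshold arbitrarily small, even when the rest of the tree is well determined. This suggests the following question.

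*Given an arbitrary symmetric matrix, can one efficiently find a tree whose matrix is nearly the closest to it in spectral norm?*

Two lines of work are related. The first fits trees in entrywise norms. The closest ultrametric in $\ell_\infty$ can be found exactly [8], and the closest tree metric within a factor of three [1]. Ailon and Charikar [2] obtained the ratio $O((\log m\log\log m)^{1/p})$ in $\ell_p$, and Cohen-Addad et al. [6] obtained a constant ratio in $\ell_1$. Since $\|A\|\le\|A\|_F\le\sqrt m\|A\|$, the case $p=2$ gives a spectral norm ratio of $\sqrt m$ up to logarithms. We know of no better bound.

The second line treats other objectives but does not search over trees. Charikar, Gupta and Schwartz [5] fit a single partition so as to minimize the largest row error. Sinop [14] rounds a subspace to a single partition in spectral norm, with an error of order the square root of the optimum. For a prescribed balanced tree, Kressner, Massei and Robol [11] convert approximately low rank blocks into exactly low rank ones, losing a factor $O(\sqrt m)$ in spectral norm.

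**Contribution.** Section 3 presents majority joining (MJ). Theorem 4.1 shows that it has ratio $O(\log^4m)$ for tree metrics and for clock trees, the two classical settings of numerical taxonomy. No assumption is made on the topology, the edge lengths or the noise. For similarity matrices without a clock, whose entries are at least $\beta$, the ratio is larger by about $1/\beta$.

The proof has two main parts. Proposition 4.1 turns an input whose error has small spectral norm into one whose *entrywise absolute* error has small spectral norm. Proposition 4.2 fits a tree to such an input. In Section 5 we deduce a recovery guarantee for individual clades and compare it with the guarantee for SNJ.

## 2 Problem setup

Let $m\ge3$. Absolute values, inequalities and scalar functions of matrices are taken entrywise. We write $\circ$ for the entrywise product, $J$ for the all ones matrix and $\|\cdot\|$ for the spectral or Euclidean norm. The *absolute norm* is
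$$\|A\|_+=\big\||A|\big\|.$$
It satisfies $\|A\|\le\|A\|_+$, and $|A|\le B$ implies $\|A\|_+\le\|B\|$. The two norms can differ by a factor of order $\sqrt m$, as they do for a random sign matrix. Throughout, $L=2\log_2m+1$.

A symmetric matrix $U$ is *ultrametric* if $U(i,j)\ge\min\{U(i,k),U(k,j)\}$ for all $i,j,k$. We consider three classes.

- $\mathcal D$ is the class of *tree metrics*. Here $D(i,j)$ is the path length between terminal nodes $i$ and $j$ of a bifurcating tree with nonnegative edge lengths.
- $\mathcal S_\beta$ is the class of *similarity matrices* $R=\exp(-D)$, $D\in\mathcal D$, whose entries are at least $\beta>0$.
- $\mathcal C$ is the class of *clock matrices*, the ultrametric matrices with entries in $[0,1]$ and unit diagonal. These are the similarity matrices of trees whose terminal nodes are equidistant from a root, together with their limits.

The matrix of a partition has entry $1$ for pairs in the same part and $0$ otherwise. For $R\in\mathcal C$, the matrices $P_t=\mathbf 1[R\ge t]$ describe nested partitions, and
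$$R=\int_0^1P_t\,dt. \tag{1}$$
Conversely, every such integral is a clock matrix.

Given a symmetric matrix $M$ and one of these classes $\mathcal F$, the task is to find a tree whose error is close to
$$\mathrm{OPT}=\min_{F\in\mathcal F}\|M-F\|.$$
Appendix B shows that exact minimization over $\mathcal C$ is NP-hard.

Entrywise norms can rank trees very differently from the spectral norm. Let $R$ be the matrix of a partition into $C_0=\{1,\dots,s\}$ and sets $C_1,\dots,C_s$ of size $2s$. Form $M$ by adding ones between each $i\in C_0$ and all of $C_i$. Then $M-R$ has $4s^2$ nonzero entries and norm $\sqrt{2s}$. The partition into the sets $C_i\cup\{i\}$ disagrees with $M$ in only $s(s-1)$ entries. Its spectral error, however, is $s-1$, which is larger by a factor of order $m^{1/4}$.

## 3 The majority joining algorithm

Section 3.1 recalls two standard tools, and Sections 3.2–3.4 describe the stages of MJ. The input is $M$ and a number $\epsilon>0$ with $\epsilon\ge\mathrm{OPT}$.

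### 3.1 Background: Schur multipliers and the Farris transform

For a complex matrix $A$, let $\gamma(A)$ be the minimum of $\max_i\|a_i\|\max_j\|b_j\|$ over all factorizations $A(i,j)=\langle a_i,b_j\rangle$. This is a norm, it is the value of a semidefinite program, and
$$\|A\circ B\|\le\gamma(A)\|B\| \tag{2}$$
for every $B$; see [12, Chapter 8]. For a block diagonal matrix, $\gamma$ is at most its largest value on a block, since the blocks can be factored in orthogonal subspaces.

Every bifurcating tree has a *centroid*, an internal node whose three branches each contain at most $m/2$ terminal nodes. Let $h_i$ be the distance from $i$ to the centroid. Then
$$D(i,j)\le h_i+h_j,\quad\text{with equality when } i,j \text{ lie in different branches.} \tag{3}$$
The *Farris transform*
$$G(i,j)=\tfrac12\big(h_i+h_j-D(i,j)\big)$$
is the length of the common part of the paths from the centroid to $i$ and $j$. It is ultrametric, with $G(i,i)=h_i$. Conversely, if $G$ is ultrametric then $G(i,i)+G(j,j)-2G(i,j)$ is a tree metric; see [13, Chapter 7].

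### 3.2 Removing cancellation from the error

Each $F\in\mathcal F$ equals $\varphi(D)$ for a tree metric $D$, where
$$\varphi(x)=x\ \text{ for }\mathcal D,\qquad \varphi(x)=1-x\ \text{ for }\mathcal C,\qquad \varphi(x)=\exp(-x)\ \text{ for }\mathcal S_\beta .$$
For $\mathcal C$, this is the converse statement above with $G=R/2$. Put $\beta=1$ in the first two cases, and let
$$g=\epsilon/m^2,\qquad W=\lceil 4m^2/\beta\rceil,\qquad \chi_k(z)=\exp\Big(\frac{2\pi\mathrm i\,kz}{2W+1}\Big).$$

Let $I_{ij}$ be the set of integers $z\ge0$ with $|\varphi(gz)-M(i,j)|\le2\epsilon$. For $\mathcal S_\beta$ we also require $\varphi(gz)\ge\beta$. Since $|\varphi'|\ge\beta$ on the relevant range, two elements of $I_{ij}$ differ by at most $W$.

The variables of the first program are probability distributions $p_{ij}=p_{ji}$ on $I_{ij}$. Write $\mathbb E_{ij}$ for expectation over $z\sim p_{ij}$, and define
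$$A_k(i,j)=\mathbb E_{ij}\,\chi_k(z),\qquad B_k(i,j)=\mathbb E_{ij}\big[\chi_k(z)\big(\varphi(gz)-M(i,j)\big)\big].$$
These matrices are linear in the variables. MJ finds distributions that satisfy the convex constraints
$$\gamma(A_k)\le L,\qquad \|B_k\|\le2L\epsilon\qquad(|k|\le W), \tag{4}$$
and replaces $M$ by the matrix $X(i,j)=\mathbb E_{ij}\,\varphi(gz)$.

### 3.3 Fitting a clock tree

Let $X$ be symmetric, with entries in $[0,1]$ and unit diagonal. Let $0=t_0<\dots<t_n=1$ list $0$ and the entries of $X$, and put $Y_t=\mathbf 1[X\ge t]$.

A *fractional hierarchy* is a family of matrices $Z_t$, $t\in(0,1]$, with entries in $[0,1]$. We require that $Z_t$ is constant on each interval $(t_{k-1},t_k]$, that it is nonincreasing in $t$, and that $\rho_t=J-Z_t$ is a pseudometric. These are the constraints of the relaxation in [2]. We use them with the objective
$$\text{minimize}\quad\Big\|\int_0^1|Z_t-Y_t|\,dt\Big\|. \tag{5}$$
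The entries of $Y_t$ are $0$ or $1$, so the integrand is affine in $Z_t$ and (5) is convex.

Set $r=1/(16L)$. A *ball at level $t$* is a set $\{j:\rho_t(x,j)\le r\}$ with $x\in[m]$. The solution of (5) is rounded as follows.

1. Start with $m$ groups, each containing one terminal node.
2. For $k=n,n-1,\dots,1$:
   - I. While some ball at level $t_k$ contains more than two thirds of each of two groups, merge those two groups.
   - II. Let $P'_t$ be the matrix of the current partition, for $t\in(t_{k-1},t_k]$.
3. Return the clock matrix $R'=\int_0^1P'_t\,dt$.

### 3.4 Fitting a tree metric

Agarwala et al. [1] reduce tree metrics to ultrametrics by taking a terminal node as the root and reading the heights $h_i$ from its row. In spectral norm, the error of that row would be multiplied by $\sqrt m$. We therefore root at the centroid and estimate each height from a whole row of the input.

The input is a symmetric matrix $X$ and a bound $\eta>0$ on its absolute norm distance from $\mathcal D$. We try all $a,b,c\in[m]$ and all multiples $\alpha_a,\alpha_b$ of $\eta/m$ that lie within $2\eta$ of
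$$\tfrac12\big(X(a,b)+X(a,c)-X(b,c)\big)\quad\text{and}\quad\tfrac12\big(X(a,b)+X(b,c)-X(a,c)\big),$$
respectively. Each of these $O(m^5)$ choices produces a candidate.

1. Set $\tilde h_k=\max\{X(k,a)-\alpha_a,\ X(k,b)-\alpha_b\}$.
2. Let $\hat h_i$ be the $\lceil m/4\rceil$-th largest of the numbers $X(i,k)-\tilde h_k$, $k\in[m]$.
3. Set $\hat G(i,j)=\frac12(\hat h_i+\hat h_j-X(i,j))$, and choose $s_0<s_1$ so that $[s_0,s_1]$ contains all its entries. Replace the diagonal by $s_1$ and map $[s_0,s_1]$ affinely onto $[0,1]$. Apply Section 3.3 and map back. Call the result $G'$.
4. Set $G''(i,i)=\hat h_i$, and $G''(i,j)=\min\{G'(i,j),\hat h_i,\hat h_j\}$ for $i\ne j$. The candidate is $D'(i,j)=\hat h_i+\hat h_j-2G''(i,j)$.

The matrix $G''$ is ultrametric, so every candidate is a tree metric. We return the candidate that minimizes $\|X-D'\|_+$.

**The complete algorithm.** MJ first computes $X$ as in Section 3.2. The next step depends on the class.

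- For $\mathcal C$, it clips $X$ to $[0,1]$, sets the diagonal to one and applies Section 3.3.
- For $\mathcal D$, it applies Section 3.4 to $X$.
- For $\mathcal S_\beta$, it applies Section 3.4 to $-\log X$ and returns $\exp(-D')$.

In the last two cases, $\eta$ is $1/\beta$ times the bound in Proposition 4.1 below.

Both programs amount to minimizing a maximum of norms over an explicit rational polytope. The ellipsoid method solves them to any additive accuracy in polynomial time [9]. Errors of this kind affect only the constants below, so we treat the solutions as exact.

## 4 Analysis

We first state the guarantee and then analyze the three stages. The auxiliary lemmas are proved in Appendix A.

**Theorem 4.1.** *Let $\mathcal F$ be $\mathcal D$, $\mathcal C$ or $\mathcal S_\beta$, with $\beta=1$ in the first two cases. Suppose that $F\in\mathcal F$ and $\|M-F\|\le\epsilon$. Then MJ returns, respectively, a tree metric, a clock matrix or a similarity matrix $F'$ with*
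$$\|F'-F\|\le\|F'-F\|_+\le\kappa\epsilon,\qquad \kappa=O\big(\beta^{-1}\log^3m\,\log(m/\beta)\big).$$
*The algorithm is deterministic. Its running time is polynomial in the input length and $1/\beta$.*

The value of $\epsilon$ need not be known.

**Corollary 4.1.** *Let $\mathcal F$ be $\mathcal D$ or $\mathcal C$. For every symmetric $M$ and every $\tau\in(0,1)$, one can find $F'\in\mathcal F$ with*
$$\|M-F'\|\le O(\log^4m)\,\max\{\mathrm{OPT},\tau\}$$
*in time polynomial in the input length and $\log(1/\tau)$.*

Indeed, $\mathrm{OPT}\le\|M\|_F+1$. Run MJ with $\epsilon=\tau,2\tau,4\tau,\dots$ until this bound is passed, and discard the runs in which (4) is infeasible. One run has $\mathrm{OPT}\le\epsilon\le\max\{2\,\mathrm{OPT},\tau\}$. The output closest to $M$ therefore satisfies the corollary.

### 4.1 From the spectral norm to the absolute norm

**Proposition 4.1.** *Under the assumptions of Theorem 4.1, the constraints (4) are feasible, and every solution satisfies*
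$$\|X-F\|_+\le\big(8L^2(1+\ln W)+1\big)\epsilon .$$

The proof uses two lemmas. The first concerns $\exp(\mathrm i\omega D)$, which is the similarity matrix of a tree whose edge affinities are complex numbers of modulus one. It has the rank one blocks on which SNJ is based [10, Lemma 3.1], and this makes it a good Schur multiplier.

**Lemma 4.1.** *For every tree metric $D$ on $m$ nodes and every real $\omega$, we have $\gamma(\exp(\mathrm i\omega D))\le L$.*

The second is the classical estimate behind the logarithmic bound for triangular truncation; see [4].

**Lemma 4.2.** *There are coefficients $c_k$, $|k|\le W$, with $\sum_k|c_k|\le2(1+\ln W)$, such that $\operatorname{sign}(z)=\sum_kc_k\chi_k(z)$ for all integers $|z|\le W$.*

*Proof of Proposition 4.1.* The proof has three steps.

**Step 1: feasibility.** Write $F=\varphi(D)$ and round each edge length down to a multiple of $g$. The result is $gN$, where $N$ is an integer tree metric. Put $F_0=\varphi(gN)$. A path has fewer than $m$ edges, and $\varphi$ is $1$-Lipschitz on $[0,\infty)$. Hence $|F-F_0|\le(\epsilon/m)J$, and
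$$\|F-F_0\|_+\le\epsilon,\qquad\|M-F_0\|\le2\epsilon. \tag{6}$$
For $\mathcal S_\beta$ we also have $F_0\ge F\ge\beta J$. Thus $N(i,j)\in I_{ij}$ in all cases. The point masses at $N(i,j)$ give $A_k=\chi_k(N)$ and $B_k=\chi_k(N)\circ(F_0-M)$. These satisfy (4), by Lemma 4.1, (2) and (6).

**Step 2: replacing $M$ by $F_0$.** Take any solution of (4), and define
$$C_k(i,j)=\mathbb E_{ij}\big[\chi_k(z)\big(\varphi(gz)-F_0(i,j)\big)\big].$$
Then $C_k=B_k+A_k\circ(M-F_0)$. By (2), (4) and (6), $\|C_k\|\le4L\epsilon$.

**Step 3: forming the absolute value.** Let $V(i,j)=\mathbb E_{ij}|\varphi(gz)-F_0(i,j)|$. Since $\varphi$ is monotone,
$$|\varphi(gz)-F_0(i,j)|=\pm\operatorname{sign}\big(z-N(i,j)\big)\big(\varphi(gz)-F_0(i,j)\big),$$
where the leading sign depends only on $\varphi$. Both $z$ and $N(i,j)$ lie in $I_{ij}$, so Lemma 4.2 applies to their difference. Taking expectations gives
$$V=\pm\sum_kc_k\,\chi_{-k}(N)\circ C_k .$$
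By Lemma 4.1 and (2), $\|V\|\le2(1+\ln W)\cdot L\cdot4L\epsilon$. Finally $|X-F_0|\le V$, and (6) completes the proof. ∎

### 4.2 Accuracy of the majority rule

**Proposition 4.2.** *For every clock matrix $R$, the output of Section 3.3 satisfies*
$$\|R'-R\|_+\le1600L\,\|X-R\|_+ .$$

A group may result from a long sequence of merges. The next lemma shows that the majority rule nevertheless keeps its diameter small.

**Lemma 4.3.** *Every group of $P'_t$ has diameter at most $1/4$ in the pseudometric $\rho_t$.*

We also use Doob's maximal inequality [7], in the following form. Let $\Pi_t$ be the matrices that average a vector over the parts of a nested family of partitions of $[m]$. For $v\ge0$, the entrywise maximum $v^*=\max_t\Pi_tv$ satisfies $\|v^*\|\le2\|v\|$.

*Proof of Proposition 4.2.* Let $P_t$ be as in (1), and put
$$E_t=|Z_t-P_t|,\qquad E=\int_0^1E_t\,dt.$$
Let $\Pi_t$ and $\Pi'_t$ be the averaging matrices of $P_t$ and $P'_t$. We bound $\|E\|$, then bound the rounding error at one level, and then integrate over the levels.

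**Step 1: the fractional error.** We have $\int_0^1|P_t-Y_t|\,dt=|R-X|$. Averaging $P_t$ over each interval $(t_{k-1},t_k]$ gives a fractional hierarchy with the same integral. The optimum of (5) is therefore at most $\|X-R\|_+$. By the triangle inequality,
$$\|E\|\le2\|X-R\|_+ . \tag{7}$$

**Step 2: the error at one level.** We claim that
$$|P'_t-P_t|\le\tfrac43E_t+H_t+H_t^T,\qquad H_t=4E_t\Pi_t+\tfrac6r\,\Pi'_tE_t\Pi_t . \tag{8}$$
If $P'_t(i,j)=1$ and $P_t(i,j)=0$, then Lemma 4.3 gives $E_t(i,j)=Z_t(i,j)\ge3/4$. So (8) holds at this entry.

It remains to treat pairs that lie in one part $C$ of $P_t$ but in different groups of $P'_t$. For $k\in[m]$, let
$$e(k)=\frac1{|C|}\sum_{j\in C}E_t(k,j).$$
The mean $\rho_t$-distance from $k$ to the nodes of $C$ is $e(k)$ if $k\in C$, and $1-e(k)$ otherwise. Let $\bar e(k)$ be the mean of $e$ over the group of $k$. Call $i\in C$ *settled* if $e(i)\le1/4$ and $\bar e(i)<r/6$.

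We show that all settled nodes lie in one group. Let $K=\{k\in C:e(k)<r/2\}$. Averaging the triangle inequality over $C$ gives $\rho_t(k,k')<r$ for $k,k'\in K$. Hence $K$ is contained in a ball at level $t$.

Let $i$ be settled and let $S$ be its group. By Lemma 4.3, each $k\in S$ has mean distance at most $1/4+1/4$ to $C$. Thus $e(k)\ge1/2$ for $k\in S\setminus C$. By Markov's inequality, more than two thirds of the nodes of $S$ have $e(k)<r/2$, and these nodes must lie in $K$. When the merging at level $t$ has ended, at most one group has this property.

It follows that if $i,j\in C$ lie in different groups, then one of them is not settled. Therefore
$$1\le4e(i)+\tfrac6r\bar e(i)+4e(j)+\tfrac6r\bar e(j).$$
Since $j\in C$, we have $e(i)=(E_t\Pi_t)(i,j)$ and $\bar e(i)=(\Pi'_tE_t\Pi_t)(i,j)$. The same holds with $i$ and $j$ exchanged. This proves (8).

**Step 3: integration.** Let $u,v\ge0$ be unit vectors, and put $u^*=\max_t\Pi'_tu$ and $v^*=\max_t\Pi_tv$. Both families of partitions are nested, so $\|u^*\|,\|v^*\|\le2$. Since $E_t\ge0$ and $\Pi'_t$ is symmetric,
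$$\int_0^1u^TH_tv\,dt\le4u^TEv^*+\tfrac6r(u^*)^TEv^*\le\big(8+\tfrac{24}r\big)\|E\| .$$
The norm of a nonnegative matrix is attained on nonnegative vectors. Integrating (8) thus gives
$$\|R'-R\|_+\le\big(\tfrac43+16+768L\big)\|E\|\le800L\|E\|.$$
Together with (7), this proves the proposition. ∎

### 4.3 Trees without a clock

**Proposition 4.3.** *If $D\in\mathcal D$ and $\|X-D\|_+\le\eta$, then the output of Section 3.4 satisfies $\|D'-D\|_+=O(L\eta)$.*

Let $h$ and $G$ be the heights and the Farris transform of $D$ at a centroid. The proof rests on the following estimate.

**Lemma 4.4.** *For at least one choice in Section 3.4, $\|\hat h-h\|\le24\eta/\sqrt m$.*

*Proof of Proposition 4.3.* Consider the choice given by Lemma 4.4, and put
$$\Phi(i,j)=|\hat h_i-h_i|+|\hat h_j-h_j|.$$
Then $\|\Phi\|\le2\sqrt m\|\hat h-h\|\le48\eta$. Since $|\hat G-G|\le\frac12(\Phi+|X-D|)$, we have $\|\hat G-G\|_+\le25\eta$.

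Let $\bar G$ be $G$ clipped to $[s_0,s_1]$, with its diagonal replaced by $s_1$. The affine map of step 3 takes $\bar G$ to a clock matrix. Off the diagonal, $\bar G$ lies entrywise between $G$ and $\hat G$. Proposition 4.2 therefore gives $\|G'-\bar G\|_+\le1600L\cdot25\eta$.

Since $G(i,j)=\min\{G(i,j),h_i,h_j\}$, we have $|G''-G|\le|G'-G|+\Phi$ off the diagonal. Both $D'$ and $D$ have zero diagonal, so
$$|D'-D|\le3\Phi+2|G'-\bar G|+2|\hat G-G| .$$
This candidate is within $O(L\eta)$ of $D$ in the absolute norm, and hence within $O(L\eta)$ of $X$. The returned candidate is at least as close to $X$, so it is also within $O(L\eta)$ of $D$. ∎

*Proof of Theorem 4.1.* By Proposition 4.1, $\|X-F\|_+=O(L^2\log(m/\beta))\epsilon$.

For $\mathcal C$, clipping $X$ and resetting its diagonal do not increase $|X-F|$, and Proposition 4.2 applies. For $\mathcal D$, Proposition 4.3 applies directly.

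For $\mathcal S_\beta$, write $F=\exp(-D)$. The entries of $X$ and $F$ are at least $\beta$, so $|-\log X-D|\le|X-F|/\beta$. Proposition 4.3 bounds $\|D'-D\|_+$, and $|\exp(-D')-F|\le|D'-D|$ gives the claim.

The first program has $O(m^2W)$ variables and $O(W)$ norm constraints. The second has $O(m^4)$ variables and is solved $O(m^5)$ times. Each rounding performs fewer than $m$ merges. The running time is therefore polynomial. ∎

## 5 Comparison with the SNJ guarantee

Theorem 4.2 of [10] assumes that every edge affinity lies between $\delta$ and $\xi$. It gives exact recovery when the error is below a threshold proportional to $1-\xi^2$. Theorem 4.1 instead gives a guarantee for each clade, whatever the other edges may be.

For a clock matrix $R$ and a nonempty proper subset $C\subset[m]$, define the *margin*
$$\lambda=\min_{i,j\in C}R(i,j)-\max_{i\in C,\,j\notin C}R(i,j).$$
As in [10], let $R^A$ be the block of $R$ with rows in $A$ and columns outside $A$.

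**Corollary 5.1.** *Let $R\in\mathcal C$ and $\|\hat R-R\|\le\epsilon$. Apply MJ to $\hat R$, and put $\eta=\kappa\epsilon$, where $\kappa=O(\log^4m)$.*

1. *Every split $A\,|\,A^c$ of the output tree satisfies $\sigma_2(R^A)\le\eta$.*
2. *If $C$ has margin $\lambda>6\eta/|C|$, then the output tree has a clade $C'$ with*
$$|C\triangle C'|\le\frac{6\eta^2}{\lambda^2|C|}.$$
*In particular, such a clade is recovered exactly if $\lambda^2|C|>6\eta^2$.*

*Proof.* The block $(R')^A$ has rank at most one, so part 1 follows from Weyl's inequality.

For part 2, let $t$ be the midpoint of the two numbers that define $\lambda$. Call a pair *bad* if $|R'(i,j)-R(i,j)|\ge\lambda/2$, and put $s=2\eta/\lambda<|C|/3$. Since $\|R'-R\|_+\le\eta$, a rectangle of bad pairs has at most $s^2$ entries. A pair within $C$ that is separated by $P'_t$ is bad. So is a pair joined by $P'_t$ with exactly one node in $C$.

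Suppose that no group contains more than two thirds of $C$. Then the groups can be collected into two families, each containing at least a third of $C$. This gives a bad rectangle with at least $2|C|^2/9>s^2$ entries, a contradiction. Hence some group $C'$ contains more than two thirds of $C$. The rectangle $(C\cap C')\times(C\triangle C')$ is bad, which gives the bound. ∎

Part 1 says that every reported split nearly passes the SNJ criterion for the true matrix. The order of the bound in part 2 is optimal up to logarithms. Indeed, detaching $k$ nodes from a clade with no internal structure changes $R$ by at most $\lambda\sqrt{2k|C|}$ in norm.

SNJ keeps several advantages. When all edges are well resolved, its guarantee needs no clock and loses no logarithmic factor. It is also a practical method, whereas the running time of MJ is a polynomial of high degree, and we have not implemented it.

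For similarity matrices without a clock, our answer is partial. The ratio is $O(\log^4m)$ when the distances between terminal nodes are bounded, but it grows exponentially with the largest distance. We do not know whether the dependence on $\beta$ can be removed, or whether a constant ratio is possible for $\mathcal D$ or $\mathcal C$.

## Appendix A. Proofs of the lemmas of Section 4

*Proof of Lemma 4.1.* We prove the bound $2\log_2m+1$ for all $m\ge1$ by induction. The case $m=1$ is clear.

For $m\ge2$, let $P$ be the matrix of the partition into branches at a centroid. When $m=2$, use the midpoint of the edge. Put $v_i=\exp(\mathrm i\omega h_i)$. By (3),
$$\exp(\mathrm i\omega D)=vv^T-P\circ vv^T+P\circ\exp(\mathrm i\omega D).$$
The first two terms have $\gamma\le1$. The third is block diagonal, and each block comes from a tree metric on at most $m/2$ nodes. The total is at most $2+2\log_2(m/2)+1$. ∎

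*Proof of Lemma 4.2.* Put $q=2W+1$. Fourier inversion modulo $q$ gives $c_0=0$ and
$$c_k=-\frac{2\mathrm i}q\sum_{z=1}^W\sin\frac{2\pi kz}q .$$
For $1\le|k|\le W$, the sum has modulus at most $1/|\sin(\pi k/q)|\le q/(2|k|)$. Thus $|c_k|\le1/|k|$, and summing over $k$ proves the lemma. ∎

*Proof of Lemma 4.3.* Let $S$ be a group of $P'_t$ with at least two nodes, and let $i\in S$. Let
$$\{i\}=S_0\subset S_1\subset\dots\subset S_\ell=S$$
be the successive groups that contain $i$. Let $Q_a$ be the ball that created $S_a$, and put $Q_0=\{i\}$. Each $Q_a$ with $a\ge1$ is a ball at some level $t'\ge t$, and $\rho_t\le\rho_{t'}$. Its $\rho_t$-diameter is therefore at most $2r$.

The set $Q_a$ contains more than two thirds of $S_a$. If $a\ge1$, it also contains more than two thirds of $S_{a-1}$. Two facts follow.

- The sets $Q_a$ and $Q_{a+1}$ intersect, since each contains most of $S_a$.
- If $a<b$ and $|S_b|\le2|S_a|$, then $Q_a$ and $Q_b$ intersect, since $Q_b$ misses fewer than $|S_b|/3\le2|S_a|/3$ nodes of $S_a$.

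Start at $a=0$. Move to the last index $b$ with $|S_b|\le2|S_a|$, then to $b+1$ if $b<\ell$, and repeat. Each complete pair of moves more than doubles the size of the group. We therefore reach $\ell$ in at most $L$ moves, and consecutive sets along the way intersect.

Hence $i$ is within $2rL$ of every node of $Q_\ell$. The ball $Q_\ell$ is the same for all $i\in S$, so $S$ has diameter at most $4rL=1/4$. ∎

*Proof of Lemma 4.4.* Put $\Delta=|X-D|$, and let $\mu_i$ be the mean of row $i$ of $\Delta$. Since $\|\Delta\|\le\eta$,
$$\|\mu\|\le\eta/\sqrt m,\qquad\frac1m\sum_i\mu_i\le\eta/m .$$
Two independent uniform nodes lie in different branches with probability at least $1/2$. Hence there are $a,b$ in different branches with $\mu_a+\mu_b\le4\eta/m$.

Let $c$ lie in the third branch. By (3), $h_a=\frac12(D(a,b)+D(a,c)-D(b,c))$, and similarly for $h_b$. Every entry of $\Delta$ is at most $\eta$. The algorithm therefore tries values with $|\alpha_a-h_a|\le\eta/m$ and $|\alpha_b-h_b|\le\eta/m$. Fix this choice.

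By (3), $h_k=\max\{D(k,a)-h_a,\ D(k,b)-h_b\}$ for every $k$. Thus
$$|\tilde h_k-h_k|\le\Delta(k,a)+\Delta(k,b)+\eta/m,$$
and the mean of this error over $k$ is at most $5\eta/m$.

Now fix $i$. By (3), the numbers $D(i,k)-h_k$ are at most $h_i$, and at least $m/2$ of them equal $h_i$. The numbers $X(i,k)-\tilde h_k$ differ from them by at most $\nu_i=\mu_i+5\eta/m$ on average. Fewer than $m/4$ of these differences exceed $4\nu_i$.

Consequently, fewer than $m/4$ of the numbers $X(i,k)-\tilde h_k$ exceed $h_i+4\nu_i$, and more than $m/4$ are at least $h_i-4\nu_i$. It follows that $|\hat h_i-h_i|\le4\nu_i$, and
$$\|\hat h-h\|\le4\big(\|\mu\|+5\eta/\sqrt m\big)\le24\eta/\sqrt m .$$
∎

## Appendix B. Hardness of exact fitting

**Proposition B.1.** *For $\mathcal F=\mathcal C$, it is NP-hard to decide whether $\mathrm{OPT}$ is at most a given rational number.*

*Proof.* We reduce from PARTITION. Given positive integers $a_3,\dots,a_m$ with sum $2s$, the question is whether some of them sum to $s$. Put $a_1=a_2=-s$. The unit vectors $x=a/\|a\|$ and $y=(1,-1,0,\dots,0)^T/\sqrt2$ are orthogonal. Define the rational matrix
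$$M=(K+1)yy^T-Kxx^T,\qquad K=5m^2\|a\|^2 .$$

Suppose that no subset sums to $s$. Then every partition matrix $P$ has $P(1,2)=1$ or $a^TPa\ge1$. By (1), every clock matrix satisfies $R(1,2)+x^TRx\ge\|a\|^{-2}$. Testing $M-R$ on $y$ and $x$ gives
$$\|M-R\|\ge K+\max\{R(1,2),\,x^TRx\}\ge K+\tfrac12\|a\|^{-2}.$$

Now suppose that some subset sums to $s$. Let $R$ be the matrix of the partition in which one part consists of this subset and node $1$, and the other contains the remaining nodes. The matrix $V=yy^T-R$ satisfies $\|V\|\le m$ and $x^TVx=y^TVy=0$. If the component of a unit vector $v$ orthogonal to $y$ has length $b$, then
$$v^T(M-R)v\le K(1-b^2)+3bm\le K+\frac{9m^2}{4K}.$$
The same argument with $x$ in place of $y$ bounds $-v^T(M-R)v$. Hence $\mathrm{OPT}\le K+\frac9{20}\|a\|^{-2}$, which separates the two cases. ∎

## References

[1] R. Agarwala, V. Bafna, M. Farach, M. Paterson and M. Thorup. On the approximability of numerical taxonomy (fitting distances by tree metrics). *SIAM Journal on Computing*, 28, 1999.

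[2] N. Ailon and M. Charikar. Fitting tree metrics: hierarchical clustering and phylogeny. *SIAM Journal on Computing*, 40, 2011.

[3] Y. Aizenbud, A. Jaffe, M. Wang, A. Hu, N. Amsel, B. Nadler, J. T. Chang and Y. Kluger. Spectral top-down recovery of latent tree models. arXiv:2102.13276, 2021.

[4] R. Bhatia. Pinching, trimming, truncating, and averaging of matrices. *American Mathematical Monthly*, 107, 2000.

[5] M. Charikar, N. Gupta and R. Schwartz. Local guarantees in graph cuts and clustering. In *Integer Programming and Combinatorial Optimization*, 2017.

[6] V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis and M. Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. *Journal of the ACM*, 71, 2024.

[7] J. L. Doob. *Stochastic Processes*. Wiley, 1953.

[8] M. Farach, S. Kannan and T. Warnow. A robust model for finding optimal evolutionary trees. *Algorithmica*, 13, 1995.

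[9] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] A. Jaffe, N. Amsel, Y. Aizenbud, B. Nadler, J. T. Chang and Y. Kluger. Spectral neighbor joining for reconstruction of latent tree models. arXiv:2002.12547, 2020.

[11] D. Kressner, S. Massei and L. Robol. Low-rank updates and a divide-and-conquer method for linear matrix equations. arXiv:1712.04349, 2017.

[12] V. Paulsen. *Completely Bounded Maps and Operator Algebras*. Cambridge University Press, 2002.

[13] C. Semple and M. Steel. *Phylogenetics*. Oxford University Press, 2003.

[14] A. K. Sinop. How to round subspaces: a new spectral clustering algorithm. In *ACM-SIAM Symposium on Discrete Algorithms*, 2016.

[15] F. Zhang and V. Y. F. Tan. Robustifying algorithms of learning latent trees with vector variables. arXiv:2106.00885, 2021.
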